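\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Tightness Implies Talagrand: Transportation Inequalities and\\ Incremental Stability for Random Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the trajectory of a random dynamical system on $\R^n$ concentrates like an independent Gaussian sample. The noise is nondegenerate and satisfies Talagrand's quadratic transport inequality, and the mean dynamics is any Borel map with bounded jumps. We prove that four properties, each required uniformly in the initial state, are equivalent: tightness of the recentred state, the weak law of large numbers for Lipschitz rewards, the $\ell^1$ transport-entropy inequality with a constant linear in the horizon, and Talagrand's inequality for the whole trajectory with a constant independent of the horizon. They hold exactly when some iterate of the noise-free map contracts large distances. For additive Gaussian noise there is a sharp gap: if time averages concentrate strictly better than those of the random walk at a single horizon, then all these properties hold. Neither continuity nor reversibility is assumed, and the corresponding log-Sobolev inequality can fail. We also show that an exponential Lyapunov function gives concentration from a single trajectory of a Harris chain, which answers a question of Naeem and Pajic.
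\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Policy evaluation and system identification usually have to work with one trajectory and with unbounded observables. Naeem and Pajic \cite{NP1} asked how the stability of a system governs concentration in this setting, and approached the question through \emph{transport-entropy} (T-E) inequalities for the law of the trajectory. For contractive systems they obtained the $\ell^1$ inequality with a constant linear in the horizon. For switched linear dynamical systems (SLDSs), which are neither contractive nor continuous, they treated the law of a single state and left the trajectory open. They regarded the stronger $\ell^2$ inequality, with a constant independent of the horizon, as verifiable only for uniformly convex models.

We give a necessary and sufficient condition for both inequalities, in a class of systems that allows switching. The condition involves only the noise-free dynamics, and it is forced by very weak forms of concentration. For instance, a uniform bound on the variance of the state already implies Gaussian concentration for every Lipschitz function of the entire trajectory.

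\paragraph{Related work.}
Djellout, Guillin and Wu \cite[Question 2]{DGW} asked for the appropriate condition under which a T-E inequality passes from the transitions of a Markov chain to its trajectories. Their answers, and those in \cite{Mar96,Mar04,BB}, are sufficient conditions of contraction or weak-dependence type. Additive functionals have also been treated under exponential drift conditions \cite{KM} and under hypercontractivity \cite{NP2}.

For diffusions that are dissipative only at large distances, $\W_1$ contraction \cite{Ebe} gives concentration of time averages, see \cite{Mon}. Lu \cite{Lu} recently proved time-uniform log-Sobolev inequalities for the time marginals of such Langevin diffusions with semiconvex potentials. Quadratic inequalities for diffusions with measurable drift on a fixed time interval are in \cite{BMT}.

The closest converse results that we know are the following. Gozlan \cite{Goz} characterised Talagrand's inequality by concentration of independent copies. Dedecker and Gou\"ezel \cite{DG} characterised geometric ergodicity by Gaussian concentration for functions with bounded differences, and showed that this does not extend to unbounded observables. Lu \cite[Proposition 2.15]{Lu} showed that, under semiconvexity, a uniform log-Sobolev inequality for the marginals is equivalent to $\W_\infty$ contraction. These converses start from Gaussian concentration or something stronger, whereas ours starts from tightness. In this respect it resembles E.~Milman's theorem \cite{Mil} that arbitrarily weak concentration implies a Poincar\'e inequality for log-concave measures.

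\paragraph{Notation.}
We write $\X=\R^n$, $\|\cdot\|$ for the Euclidean norm, $\B(z,R)$ for a closed ball and $\chi$ for an indicator. Given a Markov kernel $P$, the symbols $\Pb_x,\E_x,\Var_x$ refer to the chain with $x_0=x$, and $\mu^N_x$ is the law of $(x_1,\dots,x_N)$. We write $Q^N_\rho$ for the law of $(x_1,\dots,x_N)$ when $x_1\sim\rho$, so that $\mu_x^N=Q^N_{P(x,\cdot)}$. A \emph{reward} is a $1$-Lipschitz function $r:\X\to\R$, and $S_N(r)=\sum_{t=1}^N r(x_t)$. On $\X^N$,
\[
\W_1(\nu,\mu)=\inf\sum_{t=1}^N\E\|Y_t-Z_t\|,\qquad
\W_2(\nu,\mu)^2=\inf\sum_{t=1}^N\E\|Y_t-Z_t\|^2,
\]
with infima over couplings $(Y,Z)$ of $\nu$ and $\mu$. We write $\mu\in\T_p(C)$ if $\W_p(\nu,\mu)^2\le 2C\Ent(\nu\|\mu)$ for all $\nu$, where $\Ent$ is relative entropy. The case $p=2$ is Talagrand's inequality \cite{Tal}. The constant $C$ may change from line to line, but never depends on the horizon or the initial state.

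\subsection{Problem Statement}

We consider a closed-loop system with transition kernel $P(x,dy)=p(x,y)\,dy$, where $p$ is Borel. Its noise-free dynamics is $F(x)=\int y\,P(x,dy)$, with iterates $F^t$.

\begin{assumption}\label{as}
There are finite constants $C_0$, $L\ge1$ and $M$ such that:
\begin{itemize}
\item[(A1)] $P(x,\cdot)\in\T_2(C_0)$ for all $x$.
\item[(A2)] (Bounded jumps.) $\|F(x)-F(y)\|\le L(1+\|x-y\|)$ for all $x,y$.
\item[(A3)] (Nondegenerate noise.) $p\le M$, and $c(R):=\inf\{p(x,y):\|y-F(x)\|\le R\}>0$ for every $R>0$.
\end{itemize}
\end{assumption}

The main example is
\begin{equation}\label{eq:model}
x_{t}=F(x_{t-1})+\Sigma(x_{t-1})w_{t},\qquad w_t\ \text{i.i.d.}\ \mathcal N(0,I_n),
\end{equation}
where $F$ is Borel and satisfies (A2), and $\Sigma$ is Borel with $\Sigma$ and $\Sigma^{-1}$ bounded. Assumption~\ref{as} says nothing about stability: it allows random walks and explosive systems. We ask the following.
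\begin{itemize}
\item For which systems is $\mu^N_x\in\T_1(CN)$, and for which is $\mu^N_x\in\T_2(C)$, for all $x$ and $N$?
\item How little concentration is enough to force stability?
\item What remains true under a Lyapunov condition alone?
\end{itemize}

\subsection{Contribution and Main Results}

Our main result answers the first two questions.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as} the following are equivalent.
\begin{itemize}
\item[(a)] \emph{Tightness up to translation.} There are points $z_t(x)\in\X$ such that
\[
\tau(R):=\sup_{x\in\X,\ t\ge1}\Pb_x\big[\|x_t-z_t(x)\|>R\big]\longrightarrow0\qquad(R\to\infty).
\]
\item[(b)] \emph{Weak law of large numbers.} For every $\epsilon>0$,
\[
\sup_{x\in\X,\ r\ \mathrm{reward}}\Pb_x\big[|S_N(r)-\E_xS_N(r)|>\epsilon N\big]\longrightarrow0\qquad(N\to\infty).
\]
\item[(c)] \emph{Incremental stability at large distances.} There are $m\ge1$ and $B<\infty$ such that
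\[
\|F^m(x)-F^m(y)\|\le\tfrac12\|x-y\|+B\qquad\text{for all }x,y\in\X.
\]
\item[(d)] There is $C$ such that $\mu^N_x\in\T_1(CN)$ for all $x$ and $N$.
\item[(e)] There is $C$ such that $\mu^N_x\in\T_2(C)$ for all $x$ and $N$.
\end{itemize}
The constant in (e) depends only on $n$, $m$, $B$ and the data in Assumption~\ref{as}.
\end{theorem}

For additive Gaussian noise a single horizon decides the matter, and the threshold is exact. Let $K_N\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:KN}
\log\E_xe^{\lambda(S_N(r)-\E_xS_N(r))}\le K_N\lambda^2/2
\qquad\text{for all }x\in\X,\ \lambda\in\R\text{ and rewards }r.
\end{equation}

\begin{theorem}\label{thm:gap}
Consider \eqref{eq:model} with $\Sigma=I_n$ and $F$ satisfying (A2). Put $K^*_N=N(N+1)(2N+1)/6$. Exactly one of the following holds.
\begin{itemize}
\item[(i)] Properties (a)--(e) hold, and $K_N\le CN$ for all $N$.
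\item[(ii)] $K_N\ge K^*_N$ for every $N\ge1$.
\end{itemize}
The random walk $F(x)=x$ has $K_N=K^*_N$ for every $N$.
\end{theorem}

Thus $K_N<K_N^*$ at one horizon implies Talagrand's inequality with one constant at all horizons. No growth rate strictly between $N$ and $N^3$ occurs. We complement these theorems in two ways.
\begin{itemize}
\item The exponential Lyapunov condition of \cite{NP1}, together with minorization on balls, gives $\mu^N_x\in\T_1(C(N+\|x\|^2))$ (Theorem~\ref{thm:harris}). This needs neither bounded jumps nor a uniform one-step T-E constant.
\item Property (e) cannot be upgraded to a log-Sobolev inequality. Neither (A2) nor the uniformity in the initial state can be removed from Theorem~\ref{thm:main} (Section~\ref{sec:limits}).
\end{itemize}

\paragraph{Outline of paper.}
Section~\ref{sec:suff} proves (c)$\Rightarrow$(e) and records the easy implications (e)$\Rightarrow$(d)$\Rightarrow$(b) and (e)$\Rightarrow$(a). Section~\ref{sec:nec} proves (a)$\Rightarrow$(c), (b)$\Rightarrow$(c) and Theorem~\ref{thm:gap}. Section~\ref{sec:harris} treats Harris chains, SLDSs and the counterexamples.

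\section{Tensorization without Contractivity}\label{sec:suff}

\subsection{Preliminaries}

We use the following standard facts.
\begin{itemize}
\item $\mu\in\T_1(C)$ if and only if $\log\int e^{\lambda(f-\int fd\mu)}d\mu\le C\lambda^2/2$ for all $\lambda$ and all $f$ that are $1$-Lipschitz for the metric $\sum_t\|y_t-z_t\|$ \cite{BG}. If $\mu\in\T_2(C)$, the same bound holds for all $f$ that are $1$-Lipschitz for the Euclidean metric.
\item If $\mu\in\T_2(C)$ has a density, then $\Var_\mu f\le C\int\|\nabla f\|^2d\mu$ for Lipschitz $f$ \cite{OV}.
\item $\T_2(C)$ is preserved by $1$-Lipschitz maps and by weak limits \cite[Lemmas 2.1 and 2.2]{DGW}.
\item The entropy inequality: $\int f\,d\nu\le\Ent(\nu\|\mu)+\log\int e^fd\mu$.
\end{itemize}
Since $\W_1\le\sqrt N\,\W_2$, (e) implies (d). The first fact shows that (d) implies (b). The second, applied to the coordinates of $x_t$, shows that (e) implies (a) with $z_t(x)=\E_xx_t$.

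Assumption~\ref{as} has two consequences that we use repeatedly. First, $\int\|y-F(x)\|^2P(x,dy)\le\sigma^2:=nC_0$. By (A2) and induction,
\begin{equation}\label{eq:shadow}
\big(\E_x\|x_t-F^t(x)\|^2\big)^{1/2}\le b_t,\qquad \|F^t(x)-F^t(y)\|\le L^t(t+\|x-y\|),
\end{equation}
where $b_0=0$ and $b_{t+1}=\sigma+L(1+b_t)$. Second, integrating over $\B(F(x),1)$ gives
\begin{equation}\label{eq:overlap}
\|x-y\|\le D\ \Longrightarrow\ \int\min\{p(x,z),p(y,z)\}\,dz\ge\delta(D):=c(1+L+LD)\,\mathrm{vol}\,\B(0,1)>0.
\end{equation}

The \emph{maximal coupling} $(x_t,x'_t)$ is the Markov coupling in which the two chains jump to a common point according to $P(x_t,\cdot)\wedge P(x_t',\cdot)$, and otherwise jump independently according to the normalised residuals. Once they meet they stay together. The next lemma is the argument of Hairer and Mattingly \cite{HM}, applied to the pair. It holds for any kernel.

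\begin{lemma}\label{lm:couple}
Let $U:\X^2\to[0,\infty)$ be Borel and put $U_t=U(x_t,x_t')$. Suppose there are $m\ge1$, $b\ge1$ and $\lambda,\delta\in(0,1)$ such that, from every initial pair,
\[
\E U_m\le\lambda U_0+b,\qquad \E U_t\le b(1+U_0)\quad(t<m),
\]
and such that $\Pb[x_m=x_m']\ge\delta$ whenever $U_0\le R:=2b/(1-\lambda)$. Then for some $\kappa\in(0,1)$ and all $t\ge0$,
\[
\E\big[(1+U_t)\chi_{x_t\ne x_t'}\big]\le C\kappa^t(1+U_0)\chi_{x_0\ne x_0'}.
\]
\end{lemma}

\begin{proof}
Put $K=2b/\delta$ and $V_t=(K+U_t)\chi_{x_t\neq x_t'}$, and let $x_0\ne x_0'$. If $U_0\le R$, then $\E V_m\le(1-\delta/2)K+\lambda U_0$. If $U_0>R$, then $\E V_m\le K+\frac{1+\lambda}2U_0$. In both cases $\E V_m/V_0$ is at most a constant smaller than $1$. Iterate, and use $\E V_t\le CV_0$ for $t<m$.
\end{proof}

Under Assumption~\ref{as} and (c), the lemma applies to $U=\|x-x'\|^2$. Indeed, \eqref{eq:shadow} gives $(\E U_t)^{1/2}\le\|F^t(x_0)-F^t(x_0')\|+2b_t$, which yields both moment bounds with $\lambda=1/2$ and a suitable $b$. If $U_0\le R$, then $U_{m-1}\le2b(1+R)$ with probability at least $1/2$, and \eqref{eq:overlap} applies at the last step. Therefore
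\begin{equation}\label{eq:couple}
\Pb[x_t\ne x_t']+\E\|x_t-x_t'\|^2\le C\kappa^t\big(1+\|x_0-x_0'\|^2\big)\chi_{x_0\ne x_0'}.
\end{equation}
The right side does not become small when $x_0'$ approaches $x_0$, so this coupling cannot give (e) for measures of small entropy. For those we use a dual estimate and Peyre's inequality \cite{Pey}, whose proof we include.

\begin{lemma}\label{lm:peyre}
Let $\mu,\nu$ be probability measures with densities on a Euclidean space. Suppose $|\int f\,d(\nu-\mu)|\le a\|\nabla f\|_{L^2(\mu)}$ for all bounded $C^1$ functions $f$ with bounded gradient. Then $\W_2(\nu,\mu)\le2a$.
\end{lemma}

\begin{proof}
By mollification the hypothesis extends to bounded Lipschitz $f$. For such $f$, the function $f^s(z)=\inf_y\{f(y)+\|z-y\|^2/2s\}$ is bounded, is Lipschitz in $(s,z)$, and satisfies $\partial_sf^s=-\frac12\|\nabla f^s\|^2$ almost everywhere. Put $\nu_s=(1-s)^2\mu+(1-(1-s)^2)\nu$. For almost every $s\in(0,1)$,
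\[
\frac d{ds}\int f^sd\nu_s\le2a(1-s)\|\nabla f^s\|_{L^2(\mu)}-\tfrac12(1-s)^2\|\nabla f^s\|^2_{L^2(\mu)}\le2a^2.
\]
Hence $\int f^1d\nu-\int f\,d\mu\le2a^2$. Kantorovich duality gives $\frac12\W_2(\nu,\mu)^2\le2a^2$.
\end{proof}

\subsection{Reduction to a Perturbation of One Transition}\label{sec:glue}

Let $\nu$ be a law on $\X^N$ with $\Ent(\nu\|\mu^N_x)<\infty$, and let $\nu_t$ be the conditional law of $x_t$ given $x_1,\dots,x_{t-1}$. The chain rule reads
\[
\Ent(\nu\|\mu_x^N)=\sum_{t=1}^NH_t,\qquad H_t=\E_\nu\Ent\big(\nu_t\,\|\,P(x_{t-1},\cdot)\big).
\]
Let $\nu^{(t)}$ be the law that follows $\nu$ up to time $t$ and the kernel $P$ afterwards, so that $\nu^{(0)}=\mu^N_x$ and $\nu^{(N)}=\nu$. The laws $\nu^{(t)}$ and $\nu^{(t-1)}$ agree on the first $t-1$ coordinates. Given those coordinates, the remaining ones have laws $Q_{\nu_t}^{N-t+1}$ and $\mu_{x_{t-1}}^{N-t+1}$ respectively.

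We couple entire futures, in the spirit of \cite{Sam,Win}. For $\vartheta\in(0,1)$, let $\W_{2,\vartheta}$ be the quadratic Wasserstein distance for the Euclidean norm $(\sum_t\vartheta^{-t}\|z_t\|^2)^{1/2}$.

\begin{lemma}\label{lm:glue}
Suppose that for all $x$, $N$ and $\rho$,
\begin{equation}\label{eq:onestep}
\W_{2,\vartheta}(Q^N_\rho,\mu^N_x)^2\le C_*\Ent\big(\rho\,\|\,P(x,\cdot)\big).
\end{equation}
Then $\W_2(\nu,\mu_x^N)^2\le C_*(1-\sqrt\vartheta)^{-2}\Ent(\nu\|\mu_x^N)$ for all $x$, $N$ and $\nu$.
\end{lemma}

\begin{proof}
Choose optimal couplings in \eqref{eq:onestep} measurably \cite[Corollary 5.22]{Vil}. This gives a coupling $(Z^{t-1},Z^t)$ of $\nu^{(t-1)}$ and $\nu^{(t)}$ with
\[
Z^t_s=Z^{t-1}_s\quad(s<t),\qquad \E\|Z^t_s-Z^{t-1}_s\|^2\le C_*\vartheta^{s-t}H_t\quad(s\ge t).
\]
By the gluing lemma \cite[Chapter 1]{Vil}, these couplings can be realised by one family $Z^0,\dots,Z^N$. Minkowski's inequality and Young's convolution inequality give
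\[
\sum_s\E\|Z^N_s-Z^0_s\|^2\le C_*\sum_s\Big(\sum_{t\le s}\vartheta^{(s-t)/2}\sqrt{H_t}\Big)^2\le\frac{C_*}{(1-\sqrt\vartheta)^2}\sum_tH_t.\qedhere
\]
\end{proof}

\begin{remark}
If the chains can be coupled so that $\E\|x_t-x_t'\|^2\le C\kappa^t\|x_0-x_0'\|^2$, then \eqref{eq:onestep} follows at once from (A1). This is the situation asked about in \cite[Remark 3.6]{DGW}. No such coupling exists when $F$ is discontinuous.
\end{remark}

\subsection{A Variance Bound for Discontinuous Dynamics}

For the rest of Section~\ref{sec:suff} we assume Assumption~\ref{as} and (c). The conditional expectation $\E[f\mid x_1]$ need not be continuous in $x_1$, even for smooth $f$. We nevertheless bound its variance by the gradient of $f$. We write $\nabla_t$ for the gradient in the $t$-th variable. The first step is an $L^1$ estimate with a small error term.

\begin{lemma}\label{lm:weak}
There are constants $A_k$, $k\ge2$, and a constant $C_1$ independent of $k$, with the following property. Let $g:\X^k\to\R$ be bounded and Borel, and $C^1$ with bounded gradient in its first $k-1$ variables. Then for all $x$,
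\[
\big(\E_x\big|\E_x[g\mid x_1]-\E_xg\big|\big)^2\le A_k\sum_{t<k}\E_x\|\nabla_tg\|^2+C_1\kappa^k\Var_xg.
\]
\end{lemma}

\begin{proof}
Draw $x_1,x_1'$ independently from $P(x,\cdot)$ and continue with the maximal coupling up to time $k$. The resulting paths $\mathbf x,\mathbf x'$ both have law $\mu_x^k$, and $\E[g(\mathbf x)-g(\mathbf x')\mid x_1]=\E_x[g\mid x_1]-\E_xg$. It therefore suffices to bound $\E|g(\mathbf x)-g(\mathbf x')|$.

Choose $R$, depending on $k$, so that $2\sum_{t\le k}b_t^2/R^2\le\kappa^k$. Put
\[
T'=\prod_{t=1}^{k-1}\B(F^t(x),R),\qquad T=T'\times\B(F^k(x),R),\qquad
\Omega=\{\mathbf x\in T,\ \mathbf x'\in T,\ x_k=x_k'\}.
\]
By \eqref{eq:shadow}, \eqref{eq:couple} and $\E\|x_1-x_1'\|^2\le2\sigma^2$, we have $\Pb[\Omega^c]\le C\kappa^k$ with $C$ independent of $k$. Cauchy--Schwarz gives
\[
\E\big[|g(\mathbf x)-g(\mathbf x')|\chi_{\Omega^c}\big]\le2\big(C\kappa^k\Var_xg\big)^{1/2}.
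\]

Let $\bar g(y_k)$ be the Lebesgue average of $g(\cdot,y_k)$ over $T'$. On $\Omega$ we have $\bar g(x_k)=\bar g(x_k')$, so
\[
\E\big[|g(\mathbf x)-g(\mathbf x')|\chi_\Omega\big]\le2\Big(\int_T|g(\mathbf y)-\bar g(y_k)|^2\,\mu_x^k(d\mathbf y)\Big)^{1/2}.
\]
By (A2) and (A3), the density of $\mu^k_x$ on $T$ lies between $c(R+L+LR)^k$ and $M^k$. The set $T'$ is a translate of a convex body that does not depend on $x$. Apply the Poincar\'e inequality for Lebesgue measure on $T'$ for each fixed $y_k$. This bounds the last integral by $\sum_{t<k}\E_x\|\nabla_tg\|^2$ times a constant independent of $x$ and $g$.
\end{proof}

\begin{proposition}\label{pr:var}
There is $\theta\in(0,1)$ such that for all $x$, $N$ and all bounded $C^1$ functions $f:\X^N\to\R$ with bounded gradient,
\[
\Var_x\big(\E_x[f\mid x_1]\big)\le C\sum_{t=1}^N\theta^t\,\E_x\|\nabla_tf\|^2.
\]
\end{proposition}

\begin{proof}
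We use a martingale decomposition, as is done for spin systems \cite{LY}. Put $f_0=\E_xf$, put $f_t=f$ for $t\ge N$, and for $1\le t<N$ let
\[
f_t(y_1,\dots,y_t)=\int f(y_1,\dots,y_t,\mathbf z)\,\mu^{N-t}_{y_t}(d\mathbf z).
\]
The measure here depends only on $y_t$. Hence $f_t$ is $C^1$ in $(y_1,\dots,y_{t-1})$, and $\nabla_sf_t=\E_x[\nabla_sf\mid x_1,\dots,x_t]$ for $s<t$. Set
\[
\Delta_t=\E_x(f_t-f_{t-1})^2,\qquad e_t=\E_x\|\nabla_tf\|^2.
\]
Both vanish for $t>N$. We must bound $\Delta_1$.

\emph{Step 1: a smooth substitute for $f_1$.}
Let $\psi$ be a smooth probability density supported in $\B(0,1)$, and let $G=F*\psi$. By (A2), $\|G-F\|\le2L$ and $G$ has bounded derivative. The kernel $q(y,z)=\psi(z-G(y))$ and its gradient in $y$ are bounded, and they vanish unless $\|z-F(y)\|\le2L+1$. So (A3) gives
\[
q(y,z)+\|\nabla_yq(y,z)\|\le C\,p(y,z).
\]
Define
\[
h(y)=\int f_2(y,z)q(y,z)\,dz,\qquad\omega(y)=\int|f_2(y,z)-f_1(y)|\,p(y,z)\,dz.
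\]
Then $|h-f_1|\le C\omega$. The function $h$ is $C^1$ with bounded gradient. Since $\int\nabla_yq(y,z)\,dz=0$,
\[
\nabla h(y)=\int\nabla_1f_2(y,z)\,q(y,z)\,dz+\int\big(f_2(y,z)-f_1(y)\big)\nabla_yq(y,z)\,dz.
\]
Thus $\|\nabla h(x_1)\|\le C\,\E_x[\|\nabla_1f\|\mid x_1]+C\omega(x_1)$. The Poincar\'e inequality for $P(x,\cdot)$ now gives
\begin{equation}\label{eq:step1}
\Delta_1\le2\,\E_x(f_1-h)^2+2\Var_xh(x_1)\le C_2\big(e_1+\E_x\omega(x_1)^2\big).
\end{equation}

\emph{Step 2: a recursion with a small coefficient.}
Apply Lemma~\ref{lm:weak} with initial state $y$ to $g=f_{k+1}(y,\cdot)$. Its left side is $\omega(y)^2$. Integrating against $P(x,dy)$ and using orthogonality of martingale increments,
\[
\E_x\omega(x_1)^2\le A_k\sum_{s=2}^ke_s+C_1\kappa^k\sum_{s=2}^{k+1}\Delta_s.
\]
Since $C_1$ and $C_2$ do not depend on $k$, we can fix $k$ with $C_1C_2\kappa^k\le1/(4k)$. With \eqref{eq:step1}, this proves the case $t=1$ of
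\begin{equation}\label{eq:rec}
\Delta_t\le C_3\sum_{s=t}^{t+k-1}e_s+\frac1{4k}\sum_{s=t+1}^{t+k}\Delta_s.
\end{equation}
For $2\le t\le N$, apply the case $t=1$ to $f(y_1,\dots,y_{t-1},\cdot)$ with initial state $y_{t-1}$, and integrate against $\mu_x^{t-1}$.

\emph{Step 3: summation.}
Let $\theta=2^{-1/k}$, so that $\theta^t\le2\theta^s$ when $s\le t+k$. Multiplying \eqref{eq:rec} by $\theta^t$ and summing gives
\[
\sum_t\theta^t\Delta_t\le2kC_3\sum_s\theta^se_s+\frac12\sum_s\theta^s\Delta_s.
\]
All sums are finite, so $\theta\Delta_1\le4kC_3\sum_s\theta^se_s$.
\end{proof}

\subsection{Horizon-Free Transport and Deviation Inequalities}

\begin{proof}[Proof of (c)$\Rightarrow$(e)]
Fix $\vartheta\in(\max\{\theta,\kappa\},1)$. By Lemma~\ref{lm:glue} it suffices to prove \eqref{eq:onestep}. We separate large and moderate values of the density, an idea used by Cattiaux and Guillin \cite{CG}.

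Let $\eta=P(x,\cdot)$, $H=\Ent(\rho\|\eta)<\infty$, $u=d\rho/d\eta$ and $E=\{u>2\}$. Then $H=\int\Phi(u)\,d\eta$ with $\Phi(u)=u\log u-u+1$. We have $\Phi(u)\ge u/6$ for $u\ge2$ and $\Phi(u)\ge(u-1)^2/4$ for $u\le2$. Therefore
\[
\rho(E)\le6H,\qquad\eta(E)\le3H,\qquad\int_{E^c}(u-1)^2d\eta\le4H.
\]
By (A1) there is a coupling $(Y,Z)$ of $\rho$ and $\eta$ with $\E\|Y-Z\|^2\le2C_0H$. Put $Y'=Z$ if $Y\in E$ and $Y'=Y$ otherwise. Let $\rho'$ be the law of $Y'$.

Run the maximal coupling from $(x_1,x_1')=(Y,Y')$. By \eqref{eq:couple} and $\vartheta>\kappa$,
\[
\W_{2,\vartheta}(Q^N_\rho,Q^N_{\rho'})^2\le C\,\E\big[(1+\|Y-Z\|^2)\chi_{Y\in E}\big]\le C(6+2C_0)H.
\]

The measure $\Pb[Z\in\cdot\,,\,Y\in E]$ is dominated by $\eta$, so it has an $\eta$-density $v$ with $0\le v\le1$ and $\int v\,d\eta\le6H$. The $\eta$-density of $\rho'$ is $u'=u\chi_{E^c}+v$, and
\[
\int(u'-1)^2d\eta\le2\int_{E^c}(u-1)^2d\eta+2\int v\,d\eta+\eta(E)\le23H.
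\]
Since $Q^N_{\rho'}=u'(x_1)\mu_x^N$, Cauchy--Schwarz and Proposition~\ref{pr:var} give
\[
\Big|\int f\,d(Q^N_{\rho'}-\mu_x^N)\Big|^2\le23H\Var_x\big(\E_x[f\mid x_1]\big)\le CH\sum_t\vartheta^t\,\E_x\|\nabla_tf\|^2.
\]
The quantity $\sum_t\vartheta^t\|\nabla_tf\|^2$ is the squared length of the gradient for the Euclidean structure defining $\W_{2,\vartheta}$. So Lemma~\ref{lm:peyre} yields $\W_{2,\vartheta}(Q^N_{\rho'},\mu_x^N)^2\le CH$. The triangle inequality gives \eqref{eq:onestep}.
\end{proof}

\begin{corollary}\label{cor:dev}
Under Assumption~\ref{as} and (c), the chain has a unique invariant law $\mu_\pi$. The stationary trajectory satisfies $\T_2(C)$ for all $N$. For every reward $r$ and all $x$, $N$ and $\epsilon>0$,
\[
\Pb_x\Big[\Big|\frac{S_N(r)}N-\int r\,d\mu_\pi\Big|>\frac{C(1+\|x\|)}N+\epsilon\Big]\le2e^{-N\epsilon^2/2C}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:couple} and Jensen's inequality,
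\begin{equation}\label{eq:W1}
\Pb[x_t\ne x_t']+\E\|x_t-x_t'\|\le C\kappa^{t/2}(1+\|x_0\|+\|x_0'\|)\chi_{x_0\ne x_0'}.
\end{equation}
Take $x_0=x$ and $x_0'\sim P(x,\cdot)$, and note that $\E\|x_0'\|\le C(1+\|x\|)$. It follows that $P^t(x,\cdot)$ is Cauchy in total variation and in $\W_1$. Its limit $\mu_\pi$ is invariant, does not depend on $x$ by \eqref{eq:W1}, and satisfies $\W_1(P^t(x,\cdot),\mu_\pi)\le C\kappa^{t/2}(1+\|x\|)$. This bounds the bias, and (d) bounds the fluctuation. The stationary trajectory law is the limit of the laws of $(x_{t+1},\dots,x_{t+N})$, each of which satisfies $\T_2(C)$.
\end{proof}

Property (e) gives more than bounds on time averages. For example, each singular value of the data matrix $[x_1,\dots,x_N]$ is $1$-Lipschitz for the Euclidean metric. It therefore deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2/2C}$, whatever the value of $N$.

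\section{Concentration Forces Incremental Stability}\label{sec:nec}

In this section we assume only Assumption~\ref{as}.

\subsection{From Tightness to Stability}

We show that tight chains forget a bounded displacement of the initial state. The argument is related to the zero-two laws for Markov operators \cite{Der}.

\begin{proof}[Proof of (a)$\Rightarrow$(c)]
Fix $R_0>0$ with $\tau(R_0)\le1/4$ and put $D=4R_0$. Fix $R_1$ with $\tau(R_1)<\min\{\delta(D)/2,\,1/20\}$.

Let $\|x-y\|\le D$. By \eqref{eq:overlap}, the chains from $x$ and $y$ can be coupled to agree at all times $t\ge1$ with probability greater than $2\tau(R_1)$. Hence $\|z_t(x)-z_t(y)\|\le2R_1$. The ball $\B_t=\B(z_t(x),3R_1)$ therefore has mass at least $19/20$ under both $P^t(x,\cdot)$ and $P^t(y,\cdot)$.

For $N\ge2$ let $E=\B(z_N(x),R_0)$ and $g_t(w)=P^{N-t}(w,E)$. Then $g_t(x_t)$ is a martingale with values in $[0,1]$, so
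\[
\sum_{t=1}^{N-1}\E_x\Var_{P(x_t,\cdot)}(g_{t+1})\le\frac14.
\]
Consequently there are $t\in\{1,\dots,N-1\}$ and $w\in\B_t$ with $\Var_{P(w,\cdot)}(g_{t+1})\le1/(N-1)$.

Let $w'\in\B_t$ and $S>0$. By (A2) and (A3), on $\B(F(w'),S)$ we have $p(w',\cdot)\le Mp(w,\cdot)/c(S+L+6LR_1)$. Using Chebyshev's inequality outside this ball,
\[
|g_t(w')-g_t(w)|\le\int|g_{t+1}(z)-g_t(w)|\,p(w',z)\,dz\le\frac{\sigma^2}{S^2}+\frac M{c(S+L+6LR_1)\sqrt{N-1}}.
\]
Choose $S$ and then $N$ so that the right side is at most $1/20$. These choices do not depend on $x$ and $y$.

Now $P^N(x,E)=\E_xg_t(x_t)$ and $P^N(y,E)=\E_yg_t(x_t)$ are both within $1/10$ of $g_t(w)$. So $P^N(y,E)\ge3/4-1/5>1/4$, and $E$ must meet $\B(z_N(y),R_0)$. We have shown that
\[
\|x-y\|\le4R_0\ \Longrightarrow\ \|z_N(x)-z_N(y)\|\le2R_0.
\]
Subdividing a segment gives $\|z_N(x)-z_N(y)\|\le\frac12\|x-y\|+2R_0$ for all $x,y$. Finally, $\B(z_N(x),R_0)$ and $\B(F^N(x),2b_N)$ both have $P^N(x,\cdot)$-mass at least $3/4$, so they meet. Hence (c) holds with $m=N$ and $B=4R_0+4b_N$.
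\end{proof}

\subsection{From the Law of Large Numbers to Stability}

If (c) fails, we linearise the system at very large scale. There the jumps of $F$ and the noise are negligible. The linearisation is described by a scalar sequence $(v_t)$ that does not decay.

\begin{lemma}\label{lm:tangent}
Suppose (c) fails, and let $m\ge1$. There are positive numbers $v_0,\dots,v_m$ with
\begin{equation}\label{eq:v}
v_0=1,\qquad v_{t+1}\le Lv_t,\qquad v_m\ge\tfrac12,
\end{equation}
scales $\ell_j\to\infty$, rewards $r_j$, and orbits $\xi^j_t(s)=F^t(\xi^j_0(s))$ indexed by $s$ near $0$, with the following properties. For $0\le t\le m$ we have $r_j(\xi_t^j(0))=0$, and for all $a,a'\in\R$,
\begin{equation}\label{eq:tangent}
\lim_{\epsilon\downarrow0}\lim_{j\to\infty}\frac{\|\xi^j_t(\epsilon a)-\xi^j_t(\epsilon a')\|}{\epsilon\ell_j}=v_t|a-a'|,\qquad
\lim_{\epsilon\downarrow0}\lim_{j\to\infty}\frac{r_j(\xi^j_t(\epsilon a))}{\epsilon\ell_j}=v_t|a|.
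\end{equation}
\end{lemma}

\begin{proof}
For each $j$ choose $y_j,y_j'$ with $\|F^m(y_j)-F^m(y_j')\|>\frac12\ell_j+j$, where $\ell_j=\|y_j-y_j'\|$. By \eqref{eq:shadow}, $\ell_j\to\infty$. For $s\in[0,1]$ and $t\le m$ put
\[
\zeta^j_t(s)=F^t\big((1-s)y_j+sy_j'\big),\qquad\gamma^j_t(s)=\big(\zeta^j_t(s)-\zeta^j_t(0)\big)/\ell_j.
\]
Then $\|\gamma^j_t(s)-\gamma^j_t(s')\|\le L^t(|s-s'|+t/\ell_j)$. By a diagonal argument over rational $s$, along a subsequence each $\gamma^j_t$ converges at every point to a Lipschitz curve $\gamma_t$. The curve $\gamma_0$ is a segment of unit speed, and $\|\gamma_m(1)-\gamma_m(0)\|\ge\frac12$. By (A2),
\[
\|\gamma_{t+1}(s)-\gamma_{t+1}(s')\|\le L\|\gamma_t(s)-\gamma_t(s')\|.
\]
The set where $\|\gamma_m'\|\ge\frac12$ has positive measure. Pick $s_0\in(0,1)$ in this set at which all the $\gamma_t$ are differentiable. Put $v_t=\|\gamma_t'(s_0)\|$ and $\xi^j_t(s)=\zeta^j_t(s_0+s)$. This gives \eqref{eq:v}, which forces $v_t>0$, and the first limit in \eqref{eq:tangent}.

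Let $r_j(z)=\min_{0\le t'\le m}\|z-\xi^j_{t'}(0)\|$. Pass to a further subsequence along which $\|\xi^j_t(0)-\xi^j_{t'}(0)\|/\ell_j\to d_{tt'}\in[0,\infty]$ for all $t,t'$. Write $d=\|\gamma_t(s_0+s)-\gamma_t(s_0)\|$. If $d_{tt'}=0$, as happens for $t'=t$, then $\|\xi_t^j(s)-\xi^j_{t'}(0)\|/\ell_j\to d$. If $d_{tt'}>0$, the lower limit of this ratio is at least $d_{tt'}-d$, which exceeds $d$ for small $s$. So $r_j(\xi^j_t(s))/\ell_j\to d$ for small $s$, and the second limit follows.
\end{proof}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
Fix $N$ such that the supremum in (b), with $\epsilon=1/4$, is less than $\delta(1)/2$. Let $\|x-y\|\le1$ and use the maximal coupling. With positive probability the two trajectories coincide and $S_N(r)$ is within $N/4$ of both means. Hence $|\E_xS_N(r)-\E_yS_N(r)|\le N/2$. Subdividing a segment and using \eqref{eq:shadow}, we obtain for all $x,y$ and all rewards $r$
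\[
\sum_{t=1}^N\big(r(F^t(y))-r(F^t(x))\big)\le\frac N2\big(1+\|x-y\|\big)+2\sum_{t=1}^Nb_t.
\]
Suppose (c) fails, and apply Lemma~\ref{lm:tangent} with $m>N$. For $0\le i\le m-N$ take $r=r_j$, $x=\xi^j_i(0)$ and $y=\xi^j_i(\epsilon)$. Dividing by $\epsilon\ell_j$ and using \eqref{eq:tangent} gives
\[
\sum_{t=1}^Nv_{i+t}\le\frac N2v_i.
\]
So $v_{i+t}\le v_i/2$ for some $t\in\{1,\dots,N\}$. As in Datko's theorem \cite{Dat}, we iterate this from $i=0$ until the index exceeds $m-N$. The result is $v_m\le L^N2^{1-m/N}$, which contradicts \eqref{eq:v} for large $m$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The Random Walk Is the Exact Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If (c) holds, then (d) gives $K_N\le CN$, so (i) holds and (ii) does not. Now suppose that (c) fails and that $K_N\le e^{-2\eta}K_N^*$ for some $N$ and some $\eta>0$. We derive a contradiction.

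Let $y_0=x,y_1,\dots,y_N$ be arbitrary points and put $u_t=y_t-F(y_{t-1})$. Let $\nu$ be the trajectory law of the forced system $x_t=F(x_{t-1})+u_t+w_t$ started at $x$. Then $\Ent(\nu\|\mu^N_x)=\frac12\sum_t\|u_t\|^2$, and $\E_\nu\|x_t-y_t\|\le b_t$ by the induction that proves \eqref{eq:shadow}. The entropy inequality and \eqref{eq:KN}, optimised over $\lambda$, give
\begin{equation}\label{eq:gain}
\sum_{t=1}^N\big(r(y_t)-r(F^t(x))\big)\le\Big(K_N\sum_{t=1}^N\|u_t\|^2\Big)^{1/2}+2\sum_{t=1}^Nb_t.
\end{equation}

Apply Lemma~\ref{lm:tangent} with $m>N$ and fix $0\le i\le m-N$. Take
\[
a_l=\frac{N-l+1}{v_{i+l}},\qquad x=\xi^j_i(0),\qquad y_t=\xi^j_{i+t}\big(\epsilon(a_1+\dots+a_t)\big),\qquad r=r_j.
\]
Since $F(y_{t-1})=\xi^j_{i+t}(\epsilon(a_1+\dots+a_{t-1}))$, the first limit in \eqref{eq:tangent} gives $\|u_t\|/(\epsilon\ell_j)\to N-t+1$. Also $\sum_t(N-t+1)^2=K_N^*$. Divide \eqref{eq:gain} by $\epsilon\ell_jK_N^*$ and pass to the limit:
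\[
\sum_{1\le l\le t\le N}\frac{N-l+1}{K^*_N}\cdot\frac{v_{i+t}}{v_{i+l}}\le e^{-\eta}.
\]
The weights $(N-l+1)/K_N^*$ sum to $1$ over the pairs $l\le t$. By concavity of the logarithm,
\begin{equation}\label{eq:jensen}
\sum_{1\le l\le t\le N}\frac{N-l+1}{K^*_N}\log\frac{v_{i+t}}{v_{i+l}}\le-\eta.
\end{equation}
For fixed $l\le t$ the sum over $i$ telescopes:
\[
\sum_{i=0}^{m-N}\log\frac{v_{i+t}}{v_{i+l}}=\sum_{k=l+1}^t\log\frac{v_{m-N+k}}{v_{k-1}}\ge-N\log(2L^N).
\]
Here we used $v_{m-N+k}\ge\frac12L^{k-N}$ and $v_{k-1}\le L^{k-1}$, from \eqref{eq:v}. Summing \eqref{eq:jensen} over $i$ thus gives $\eta(m-N+1)\le N\log(2L^N)$, which is false for large $m$. So (ii) holds whenever (c) fails.

For $F(x)=x$, condition (c) fails, so $K_N\ge K_N^*$. On the other hand $S_N(r)$ is $(N-l+1)$-Lipschitz in $w_l$, hence $\sqrt{K_N^*}$-Lipschitz in $(w_1,\dots,w_N)$. Gaussian concentration gives $K_N\le K_N^*$.
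\end{proof}

\section{Concentration under a Lyapunov Condition: The Case of Harris Chains}\label{sec:harris}

We now drop Assumption~\ref{as} and allow the transport constant to depend on the initial state. The one-step constants may then be unbounded, which was the obstacle in \cite{NP1}. However, they only need to be controlled on average under the competing law $\nu$, and the entropy of $\nu$ provides that control.

\begin{theorem}\label{thm:harris}
Let $P$ be a Markov kernel on $\R^n$ such that, for some $0<\beta<\alpha$ and $\Lambda<\infty$,
\begin{equation}\label{eq:lyap}
\int e^{\alpha\|y\|^2}P(x,dy)\le\Lambda e^{\beta\|x\|^2}\qquad\text{for all }x.
\end{equation}
Suppose that for each $R$ the measures $P(x,\cdot)$, $\|x\|\le R$, dominate a common nonzero measure. Then $\mu_x^N\in\T_1(C(N+\|x\|^2))$ for all $x$ and $N$. The chain has a unique invariant law $\mu_\pi$, and for every reward $r$ and $\epsilon>0$,
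\[
\Pb_x\Big[\Big|\frac{S_N(r)}N-\int r\,d\mu_\pi\Big|>\frac{C(1+\|x\|)}N+\epsilon\Big]\le2\exp\Big(-\frac{N^2\epsilon^2}{2C(N+\|x\|^2)}\Big).
\]
\end{theorem}

\begin{proof}
By Jensen's inequality, $\alpha\int\|y\|^2P(x,dy)\le\beta\|x\|^2+\log\Lambda$. So Lemma~\ref{lm:couple} applies with $U=\|x\|^2+\|x'\|^2$ and $m=1$, and \eqref{eq:W1} follows. The existence and uniqueness of $\mu_\pi$ and the bound on the bias follow as in Corollary~\ref{cor:dev}. It remains to prove the T-E inequality.

Let $\rho=u\eta$ and $\eta$ be laws on $\X$. Start from a maximal coupling of $\rho$ and $\eta$ and sum \eqref{eq:W1} over $t$. For every $k$ this gives
\[
\W_1(Q^k_\rho,Q^k_\eta)\le C\int(1+\|z\|)\,|u-1|\,d\eta\le C\Big(\int(1+\|z\|^2)\,d(\rho+\eta)\Big)^{1/2}\Ent(\rho\|\eta)^{1/2}.
\]
The second step is a weighted Pinsker inequality, compare \cite{BV}. It follows from $|u-1|=|\sqrt u-1|(\sqrt u+1)$, Cauchy--Schwarz and $(\sqrt u-1)^2\le u\log u-u+1$.

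We use the notation of Section~\ref{sec:glue}. Put $H=\sum_tH_t$, $N'=N+\|x\|^2$ and $m_t=\E_\nu\|x_t\|^2$, so that $m_0=\|x\|^2$. The entropy inequality and \eqref{eq:lyap} give $\alpha m_t\le H_t+\log\Lambda+\beta m_{t-1}$. Summing over $t$,
\begin{equation}\label{eq:energy}
\sum_{t=0}^Nm_t\le C(H+N').
\end{equation}
Apply the previous bound conditionally, with $\rho=\nu_t$ and $\eta=P(x_{t-1},\cdot)$, and use Cauchy--Schwarz twice:
\[
\W_1(\nu,\mu_x^N)\le\sum_t\W_1(\nu^{(t)},\nu^{(t-1)})\le C\sum_t\sqrt{(1+m_{t-1}+m_t)H_t}\le C\sqrt{(H+N')H}.
\]
If $H\le N'$, this is at most $C\sqrt{N'H}$. If $H>N'$, use the product coupling and apply \eqref{eq:energy} to both $\nu$ and $\mu^N_x$. This gives $\W_1(\nu,\mu^N_x)\le C\sqrt{N(H+N')}\le C\sqrt{N'H}$.
\end{proof}

\subsection{Application to Concentration for SLDSs}

\paragraph{Arbitrary switching regions.}
The SLDS of \cite{NP1} is \eqref{eq:model} with $\Sigma=I_n$ and $F(x)=A_jx$ on the cells of a finite Borel partition, where $\|A_j\|_2\le\gamma<1$ on the unbounded cells. Then $\|F(x)\|^2\le\gamma^2\|x\|^2+C$. For $0<\alpha<1/2$,
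\[
\int e^{\alpha\|y\|^2}P(x,dy)=(1-2\alpha)^{-n/2}\exp\Big(\frac{\alpha\|F(x)\|^2}{1-2\alpha}\Big).
\]
So \eqref{eq:lyap} holds for $\alpha<(1-\gamma^2)/2$, as observed in \cite{NP1}. Minorization holds because $F$ is bounded on balls. By Theorem~\ref{thm:harris}, one trajectory is enough to evaluate a policy, and independent restarts are not needed.

\paragraph{Bounded switching.}
Let $F(x)=Ax+\phi(x)$ in \eqref{eq:model}, with $\phi$ bounded and Borel. This covers SLDSs with arbitrary modes inside a ball and one mode outside, relay and saturated feedback, and linear feedback through a quantizer with bounded error. The noise covariance may switch as well. The map $x\mapsto F^m(x)-A^mx$ is bounded for each $m$. So (a)--(e) hold if and only if the spectral radius of $A$ is less than $1$.

\subsection{Limits of the Equivalence}\label{sec:limits}

The examples below have $n=1$ and $\Sigma=1$. The first shows that (e) cannot be derived from a log-Sobolev inequality through \cite{OV}. A measure separating the two inequalities was first found in \cite{CG}.

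\begin{proposition}
For $F(x)=3\sin x$, properties (a)--(e) hold, but the log-Sobolev constant of $\mu_0^N$ is at least $3^N/(CN)$.
\end{proposition}

\begin{proof}
Property (c) holds because $F$ is bounded. The density of $\mu_0^N$ is proportional to $e^{-V}$, where $V=\frac12\sum_tw_t^2$ and $w_t=x_t-3\sin x_{t-1}$. Let $\nu$ be the law of $x_t=\bar x_t+y_t$, $1\le t\le N$, where $\bar x_t=2\pi3^{N-t}$ and the $y_t$ are independent $\mathcal N(0,3^{-N})$. Put $y_0=0$. For $t<N$,
\[
\partial_tV=w_t-3w_{t+1}\cos y_t=\bar x_t(1-\cos y_t)+O(|y_{t-1}|+|y_t|+|y_{t+1}|),
\]
and $\partial_NV=w_N$. Hence $\E_\nu(\partial_tV)^2\le C$ for all $t$, and $\int\|\nabla\log(d\nu/d\mu_0^N)\|^2d\nu\le CN3^N$. Comparing first marginals gives $\Ent(\nu\|\mu_0^N)\ge\bar x_1^2/2\ge9^N$. The ratio of these two quantities gives the claim.
\end{proof}

The second example shows that uniformity in the initial state is essential. It also separates Lyapunov stability from incremental stability.

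\begin{proposition}\label{pr:nopoinc}
There is a Lipschitz map with $|F(x)|\le\frac34|x|$ for which the laws $P^t(0,\cdot)$ are tight and $\mu_0^N\in\T_1(CN)$, but the Poincar\'e and $\T_2$ constants of $\mu_0^N$ are at least $4^N/C$ for large $N$.
\end{proposition}

\begin{proof}
Let $F=0$ on $(-\infty,0]$, let $F(2^j+y)=2^{j-1}+16y$ for $j\in\mathbb Z$ and $|y|\le2^j/64$, and interpolate linearly. Then $F$ is Lipschitz and $|F(x)|\le\frac34|x|$. So $\E_0x_t^2$ is bounded and Theorem~\ref{thm:harris} applies.

Put $\bar x_t=2^{2N-t}$, $\varrho_t=\bar x_t/64$, $y_t=x_t-\bar x_t$ and $T_a=\{|y_t|\le a\varrho_t\text{ for }1\le t\le N\}$. On $T_1$, the measure $\mu_0^N$ coincides with the Gaussian law $\Gamma$ of
\[
y_1=-\bar x_1+w_1,\qquad y_t=16y_{t-1}+w_t.
\]
Under $\Gamma$,
\[
\bar x_1+16^{1-N}y_N=\sum_{s=1}^N16^{1-s}w_s,\qquad y_t=16^{t-N}y_N-\sum_{s>t}16^{t-s}w_s.
\]
Condition on a value of $y_N$ with $|y_N|\le\varrho_N/2$. Gaussian regression in the first identity gives $|\E[w_s\mid y_N]|\le\frac{129}{128}16^{1-s}\bar x_1$. By the second identity, for $t<N$ the conditional variance of $y_t$ is at most $1$, and
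\[
|\E[y_t\mid y_N]|\le\frac{\varrho_t}{64}+\frac{129}{128}\cdot\frac{16^{1-t}\bar x_1}{255}\le\frac{\varrho_t}3.
\]
Chebyshev's inequality and a union bound give $\Gamma(T_{1/2})\ge\frac12\Gamma[|y_N|\le\varrho_N/2]$ for large $N$.

The variable $y_N$ has mean $-16^{N-1}\bar x_1$ and variance at least $256^{N-1}$. Its log-density therefore varies by $O(2^{-N})$ on $[-\varrho_N,\varrho_N]$. Hence, for large $N$,
\[
\Gamma(T_1)\le\Gamma[|y_N|\le\varrho_N]\le3\,\Gamma[|y_N|\le\varrho_N/2]\le6\,\Gamma(T_{1/2}).
\]
Let $f=\min\{1,(2-2\max_t|y_t|/\varrho_t)_+\}$. It equals $1$ on $T_{1/2}$, vanishes off $T_1$, and is $(2/\varrho_N)$-Lipschitz. Since $\mu_0^N(T_1)\le1/2$, we have $\Var f\ge\frac12\Gamma(T_{1/2})$ under $\mu_0^N$. The Poincar\'e constant is thus at least $\varrho_N^2/48$, and $\varrho_N=2^{N-6}$.
\end{proof}

\begin{remark}
Assumption (A2) cannot be dropped either. For $j\ge1$ let $F=j$ on disjoint intervals $I_j\subset[0,1]$ of length $2^{-j}$, and let $F=0$ elsewhere. Then $\Pb_x[F(x_t)=j]\le2^{-j}$ for all $x$ and $t\ge1$, so (a) holds. But $x_2$ has only exponential tails, so $\mu_0^2$ satisfies no T-E inequality.
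\end{remark}

\section{Conclusion and discussion}

For systems with nondegenerate noise and bounded jumps, concentration that is uniform in the initial state is governed by one deterministic property, \emph{incremental stability at large distances}. If it holds, trajectories satisfy Talagrand's inequality with a horizon-free constant. If it fails, even uniform tightness and the uniform weak law fail, and with additive Gaussian noise the system concentrates no better than a random walk at any horizon. \emph{Lyapunov stability} is a weaker property. It gives the $\ell^1$ inequality from each fixed initial state, but the $\ell^2$ constant may grow exponentially.

Our constants depend on the state dimension, and we have not tried to optimise them. Two cases remain open: noise that reaches the state only through a controllable input channel, and horizon-free inequalities from one fixed initial state. Proposition~\ref{pr:nopoinc} shows that the second requires more than a Lyapunov function.

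\begin{thebibliography}{99}\small
\bibitem{BMT} K. Bahlali, S. Mouchtabih and L. Tangpi. Quadratic transportation inequalities for SDEs with measurable drift. arXiv:2003.03995.
\bibitem{BB} G. Blower and F. Bolley. Concentration of measure on product spaces with applications to Markov processes. \emph{Studia Math.} 175, 2006.
\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{BV} F. Bolley and C. Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.} 14, 2005.
\bibitem{CG} P. Cattiaux and A. Guillin. On quadratic transportation cost inequalities. \emph{J. Math. Pures Appl.} 86, 2006.
\bibitem{Dat} R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.} 32, 1970.
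\bibitem{DG} J. Dedecker and S. Gou\"ezel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{Der} Y. Derriennic. Lois ``z\'ero ou deux'' pour les processus de Markov. Applications aux marches al\'eatoires. \emph{Ann. Inst. H. Poincar\'e B} 12, 1976.
\bibitem{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32, 2004.
\bibitem{Ebe} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{Goz} N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. \emph{Ann. Probab.} 37, 2009.
\bibitem{HM} M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
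\bibitem{KM} I. Kontoyiannis and S. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. \emph{Electron. J. Probab.} 10, 2005.
\bibitem{LY} S.-L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156, 1993.
\bibitem{Lu} Y. Lu. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.
\bibitem{Mar96} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.
\bibitem{Mar04} K. Marton. Measure concentration for Euclidean distance in the case of dependent random variables. \emph{Ann. Probab.} 32, 2004.
\bibitem{Mil} E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177, 2009.
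\bibitem{Mon} P. Monmarch\'e. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.
\bibitem{NP1} M. A. Naeem and M. Pajic. Transportation-inequalities, Lyapunov stability and sampling for dynamical systems on continuous state space. arXiv:2205.12448.
\bibitem{NP2} M. A. Naeem and M. Pajic. Concentration phenomenon for random dynamical systems: an operator theoretic approach. arXiv:2212.03670.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{Pey} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{Sam} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28, 2000.
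\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Win} O. Wintenberger. Weak transport inequalities and applications to exponential and oracle inequalities. \emph{Electron. J. Probab.} 20, 2015.
\end{thebibliography}

\end{document}
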